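\documentclass[12pt]{iopart}
\usepackage{iopams}
\def\EE#1{\left\langle{#1}\right\rangle}
\def\d{\mathrm{d}}
\def\T{\mathsf{T}}
\def\one{\mathbf{1}}
\def\OO{\mathcal{O}}
\def\NN{\mathcal{N}}
\def\trace{\mathop{\mathrm{tr}}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title[Metastable States from a Gaussian Determinant]{Metastable States in
Short-Range Spin Glasses from a Gaussian Determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mean number of metastable states of a Gaussian $p$-spin model with large
connectivity $z$ is obtained from one shift of a Gaussian vector and one
determinant. For homogeneous interaction patterns with few short cycles we
prove $N^{-1}\ln\EE{\NN}=\alpha_0+\alpha_1/z+\OO(z^{-2})$, for fixed $p$ and
uniformly in the number $N$ of spins. No cumulant series is needed. For $p=2$
this is the formula of Tanaka and Edwards. For $p\ge3$ the coefficient given by
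de Oliveira, Fontanari and Stadler has to be corrected: it belongs to a
truncated integral, which our proof also evaluates. An example shows that the
restriction on short cycles cannot be omitted.
\end{abstract}

\maketitle

\section{Introduction}
\label{sect:intro}

A simple way to say how rugged an energy landscape is consists in counting its
local minima. For $N$ Ising spins these are the configurations
$x\in\{\pm1\}^N$ whose energy cannot be lowered by reversing one spin. They are
also called metastable states. We study their mean number $\EE{\NN}$ for
\begin{equation}\label{H}
\mathcal{H}(x)=\sum_{e\in\mathsf{P}}J_e\prod_{i\in e}x_i\,.
\end{equation}
Here the {\em pattern} $\mathsf{P}$ is a family of $p$-element sets of sites,
called couplings, with $p\ge2$, and the $J_e$ are independent standard Gaussian
variables. Two sites are neighbors if some coupling contains both.

When all $p$-element sets are present, $\EE{\NN}$ grows at the exponential rate
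\cite{TE,BM80,GM}
\begin{equation}\label{a0}
\alpha_0=\ln\mathrm{erfc}(-t)-\frac{t^2}{c}\,,\qquad
t=\frac{c}{\sqrt\pi}\,\frac{\exp(-t^2)}{\mathrm{erfc}(-t)}\,,
\end{equation}
with $c=p-1$. Proofs are given in \cite{ADLO} for $p=2$ and in \cite{MW} for
general $p$. The latter rests on the fact that the local fields are independent
given a fixed number of shared variables, a property that is lost on a lattice.

For sites with $z$ neighbors, Tanaka and Edwards \cite{TE} found a correction
of order $1/z$ when $p=2$; see also \cite{BM81,WB}. De Oliveira, Fontanari and
Stadler \cite{OFS} extended the calculation to all $p$. Their main result is
the expansion
\begin{equation}\label{final}
\frac1N\ln\EE{\NN}=\alpha_0+\frac{\alpha_1}{z}+\OO(z^{-2})
\end{equation}
for $N\to\infty$, with the coefficient
\begin{equation}\label{printed}
\alpha_1^{\mathrm{OFS}}=\frac{p^2t^4}{(p-1)^2}+\frac{(p-2)\,t^2}{2}\,.
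\end{equation}
The derivation passes through a Fourier integral with complex weights, a
variational parameter, and an infinite cumulant series whose terms are
estimated by counting powers of $z$. We know of no earlier proof of the
remainder estimate.

Here we give a direct proof. Call a pattern {\em homogeneous} if every site has
$z$ neighbors and all pairs of neighbors lie in equally many couplings. Call
it, or its graph of neighbors, {\em sparse} if all but $\OO(N/z^4)$ sites lie
on only $\OO(z)$ triangles and $\OO(z^2)$ quadrangles of this graph. Periodic
hypercubic lattices have both properties for $p=2$. So does the pattern of
axis-parallel lines in $\{1,\dots,p\}^d$ for any $p$. We prove Eq.(\ref{final})
for all homogeneous sparse patterns, uniformly in $N$, with
\begin{equation}\label{a1}
\alpha_1=\frac{p^2t^4}{(p-1)^2}\,.
\end{equation}
This differs from the statement in \cite{OFS} in two respects, and both changes
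are necessary. The second term of Eq.(\ref{printed}) is produced by a
truncation and is absent for the spin glass. Moreover, without a condition on
short cycles the coefficient is not determined by $p$ at all.

The idea is that, after a shift, the positivity constraints may be replaced by
Gaussian weights with the same mean and variance. As an approximation this is
familiar from expectation propagation \cite{CHL,OPW}. To bound the error we
interpolate at fixed means, as in the expansions of Plefka \cite{Plefka} and of
Georges and Yedidia \cite{GY}, and use the Brascamp--Lieb inequality \cite{BL}.
The closest rigorous work is that of Lacker, Mukherjee and Yeung \cite{LMY},
who use log-concavity to control the mean-field approximation for smooth
potentials. Their error per site is of order $1/z$, the order to be computed
here. A determinant correction for particles with all-to-all interactions is
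proved in \cite{DGR}.

Section \ref{sect:model} performs the shift and identifies the determinant.
Section \ref{sect:det} justifies the Gaussian replacement for covariances
without small eigenvalues. Section \ref{sect:soft} removes that restriction and
completes the proof. In section \ref{sect:patterns} we recover
Eq.(\ref{printed}), treat a pattern with many short cycles, and average over
patterns. Section \ref{sect:disc} concludes.

\section{Short-Range $p$-spin Models}
\label{sect:model}

Suppose that each site lies in $D$ couplings, and that $D_{ij}$ couplings
contain both $i$ and $j$. A configuration $x$ is metastable if and only if all
the stabilities $\lambda_i=-D^{-1/2}\sum_{e\ni i}J_e\prod_{k\in e}x_k$ are
non-negative. For every $x$ they form a centered Gaussian vector with
covariance
\begin{equation}\label{C}
C=I+cW,
\end{equation}
where $c=p-1$, $W_{ii}=0$ and $W_{ij}=D_{ij}/(cD)$ for $i\ne j$. Let $P(S)$ be
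the probability that a centered Gaussian vector with covariance $S$ has no
negative coordinate. Then
\begin{equation}\label{orth}
\EE{\NN}=2^NP(C).
\end{equation}
For a homogeneous pattern $W=A/z$, where $A$ is the adjacency matrix of the
graph of neighbors.

We shall evaluate $P(C)$ for any real $c>0$, assuming only
\begin{equation}\label{hyp}
\fl W=W^\T,\qquad W_{ii}=0,\qquad 0\le W_{ij}\le 1/z,\qquad
W\one=\one,\qquad C\succeq0.
\end{equation}
Here $\one=(1,\dots,1)^\T$ and $\succeq$ is the order of quadratic forms. The
largest eigenvalue of $C$ is $\rho=1+c$. Throughout, $z$ is large and $c$ stays
in a compact subset of $(0,\infty)$. Implied constants depend only on this
subset and, where sparseness is assumed, on the constants in its definition.

Let $\varphi$ and $\Phi$ be the density and the distribution function of a
standard Gaussian variable $g$, and put $q=\varphi/\Phi$. Conditioned on
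$g\ge-w$, the variable $g$ has mean $q(w)>-w$ and variance $1+q'(w)>0$, where
$q'=-q(q+w)$. In particular $-1<q'<0$, so that the equation $\beta=q(c\beta)$
has a unique solution. With $t=c\beta/\sqrt2$ it is the equation for $t$ in
(\ref{a0}).

Let $\nu$ be the law of $g-\beta$ conditioned on $g\ge-c\beta$. It has mean
zero, variance $v=1-\rho\beta^2\in(0,1)$, and density $f\varphi$, where
\[
f(y)=\frac{\exp(-\beta y-\beta^2/2)}{\Phi(c\beta)}\quad
\mbox{for }y\ge-\rho\beta,\qquad f(y)=0\quad\mbox{otherwise.}
\]
Let $\mathbb{E}_S$ denote the average over a centered Gaussian vector $y$ with
covariance $S$. If $S\one=\rho\one$, the weight
$\exp(-\beta\sum_iy_i-N\rho\beta^2/2)$ moves the mean of $y$ to
$-\rho\beta\one$. The weighted probability that all $y_i\ge-\rho\beta$ is
therefore $P(S)$. Since $2\Phi(c\beta)\exp(-c\beta^2/2)=\exp\alpha_0$, we
obtain the exact identity
\begin{equation}\label{shift}
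2^NP(S)=\mathrm{e}^{N\alpha_0}Z(S),\qquad Z(S)=\mathbb{E}_S\prod_if(y_i).
\end{equation}

If $\nu$ were the centered Gaussian law of variance $v$, then $\ln Z(S)$ would
equal
\begin{equation}\label{F}
F(S)=-\frac12\ln\det\left[vI+(1-v)S\right].
\end{equation}
For $S=C$ this reads
\begin{equation}\label{kappa}
F(C)=-\frac12\ln\det(I+\kappa W),\qquad
\kappa=c(1-v)=\frac{2(1+c)\,t^2}{c}\,.
\end{equation}
The first non-zero term in powers of $W$ is $\frac14\kappa^2\trace W^2$, which
equals $N\alpha_1/z$ for a homogeneous pattern. Both coefficients have thus
appeared, and it remains to bound $\ln Z(C)-F(C)$.

\section{The Gaussian Replacement}
\label{sect:det}

Let $\hat C$ be obtained from $C$ by raising all eigenvalues below $1/2$ to
$1/2$. In this section we estimate $Z(\hat C)$.

We use the Brascamp--Lieb inequality in the following form (Theorem 4.1 of
\cite{BL}, with the walls taken as limits of smooth convex potentials). If a
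Gaussian law with covariance $S\succ0$ and any mean is conditioned on a
translated orthant, then the variance of a polynomial $\psi$ is at most the
mean of $\nabla\psi^\T S\,\nabla\psi$. In particular the conditioned covariance
is $\preceq S$. Suppose that $S\preceq\rho I$, and let $h$ be $u^\T y$ minus
its mean. Taking $\psi=h$ and $\psi=h^2$ gives
\begin{equation}\label{mom}
\EE{h^2}\le\rho|u|^2,\qquad \EE{h^4}\le5\rho^2|u|^4.
\end{equation}

We keep all means at zero by an auxiliary field $b\in\mathbb{R}^N$. For
$S\succ0$ put $Q=I-S^{-1}$ and
\begin{equation}\label{Gamma}
\fl Z(S,b)=\det(I-Q)^{1/2}\int\mathrm{e}^{y^\T Qy/2+b^\T y}
\prod_i\nu(\d y_i),\qquad \Gamma(S)=\min_b\ln Z(S,b).
\end{equation}
Then $Z(S,0)=Z(S)$, and $\Gamma(I)=0$ because $\nu$ is centered. The function
$b\mapsto\ln Z(S,b)$ has a positive definite Hessian. It tends to infinity with
$|b|$, since the origin is interior to the support. Its minimizer is therefore
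unique and smooth in $S$.

From now on $b$ is this minimizer, and $\EE{\cdots}$ denotes the average with
the normalized weight in Eq.(\ref{Gamma}). This is a conditioned Gaussian law
as above, and $\EE{y}=0$. Writing $M=\EE{yy^\T}$, we have
\begin{equation}\label{dGamma}
\d\Gamma=\frac12\trace\left[(M-S)\,\d Q\right].
\end{equation}

We interpolate along $Q=sB$, $0\le s\le1$, where $B=I-\hat C^{-1}$. Put
\[
L=I-vQ,\qquad H=L^{-1}BL^{-1}.
\]
Both $I-Q$ and $L$ are convex combinations of $I$ and $\hat C^{-1}$, hence
$\succeq I/\rho$. Each of $Q$ and $H$ is obtained by applying to $W$ a function
of the form $\theta w+\OO(w^2)$ on $[-1,1]$. It can therefore be written as
$\theta W+WUW$ with $\theta$ and $\|U\|$ bounded. The rows of $W$ have squared
length at most $1/z$. Thus $Q$ and $H$ have bounded norm, and their entries and
squared row lengths are $\OO(1/z)$.

The local fields $h_i=\sum_{j\ne i}Q_{ij}y_j$ have mean zero. By
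Eq.(\ref{mom}), $\EE{h_i^2}=\OO(1/z)$ and $\EE{h_i^4}=\OO(z^{-2})$. For any
$\psi$ with bounded second derivatives, Taylor's formula then gives
\begin{equation}\label{taylor}
\EE{\psi(h_i,h_j)}=\psi(0,0)+\OO(1/z).
\end{equation}

Let $m(h,a)$ be the mean of the law proportional to
$\exp(hy+ay^2/2)\,\nu(\d y)$, and put $m_i(h)=m(b_i+h,Q_{ii})$. Given the other
coordinates, $y_i$ has mean $m_i(h_i)$ and variance $m_i'(h_i)$. The
derivatives $m_i'$, $m_i''$, $m_i'''$ are polynomials in central moments of
order at most four. They are uniformly bounded, by Eq.(\ref{mom}) in one
dimension. Hence $0=\EE{m_i(h_i)}=m(b_i,Q_{ii})+\OO(1/z)$. Now $m$ is smooth
and increasing in $h$, with $m(0,0)=0$ and $\partial_hm(0,0)=v>0$. Since
$Q_{ii}=\OO(1/z)$, it follows that
\begin{equation}\label{site}
b_i=\OO(1/z),\qquad m_i(0)=\OO(1/z),\qquad m_i'(0)=v+\OO(1/z).
\end{equation}

For Gaussian $\nu$ we would have $LML=vL$. To compare with this, split
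$\xi=Ly$ into conditional fluctuations and conditional means:
\[
\fl \xi_i=\eta_i+r_i(h_i),\qquad \eta_i=L_{ii}\left[y_i-m_i(h_i)\right],
\qquad r_i(h)=L_{ii}m_i(h)-vh.
\]
By Eq.(\ref{site}), $r_i(0)$ and $r_i'(0)$ are $\OO(1/z)$. Abbreviating
$r_i=r_i(h_i)$, we have
\begin{equation}\label{split}
(LML)_{ij}=\EE{\eta_i\xi_j}+\EE{r_i\eta_j}+\EE{r_ir_j}.
\end{equation}
We take the three terms in turn.

(i) The variable $\eta_i$ is orthogonal to all functions of the coordinates
other than $y_i$. By Eqns.(\ref{taylor}) and (\ref{site}),
\[
\EE{\eta_i\xi_j}=L_{ij}L_{ii}\EE{m_i'(h_i)}=vL_{ij}+\OO(|L_{ij}|/z).
\]

(ii) For the same reason $\EE{r_i\eta_i}=0$. For $j\ne i$, fix all coordinates
but $y_j$, and write $\bar y=y_j-m_j(h_j)$ and $h_i=\tilde h+Q_{ij}\bar y$.
Then $\tilde h$ is fixed, and
$r_i=r_i(\tilde h)+Q_{ij}\bar y\,r_i'(\tilde h)+\OO(Q_{ij}^2\bar y^2)$.
Multiply by $\eta_j=L_{jj}\bar y$ and average, using
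$r_i'(\tilde h)=r_i'(h_i)+\OO(|Q_{ij}\bar y|)$. This gives
\[
\EE{r_i\eta_j}=L_{jj}Q_{ij}\EE{m_j'(h_j)\,r_i'(h_i)}+\OO(Q_{ij}^2)
=\OO(|L_{ij}|/z).
\]
The last step uses Eq.(\ref{taylor}), $r_i'(0)=\OO(1/z)$ and $L_{ij}=-vQ_{ij}$.

(iii) Since $r_i(h)=\OO(1/z+h^2)$, we have $\EE{r_i^2}=\OO(z^{-2})$. Therefore
$\EE{r^\T Hr}=\OO(N/z^2)$.

Multiply Eq.(\ref{split}) by $H_{ij}$ and sum. The Cauchy--Schwarz inequality
gives $\sum_j|H_{ij}L_{ij}|\le|H_{ii}|+\sum_j|H_{ij}Q_{ij}|=\OO(1/z)$, so that
\[
\trace(BM)=v\trace(BL^{-1})+\OO(N/z^2).
\]
Eq.(\ref{dGamma}) now integrates to
\[
\Gamma(\hat C)=\frac12\ln\det(I-B)-\frac12\ln\det(I-vB)+\OO(N/z^2),
\]
and the two determinants combine to $F(\hat C)$.

Finally, the Hessian of $\ln Z(\hat C,\cdot)$ is a conditioned covariance,
hence $\preceq\rho I$. Thus
$0\le\ln Z(\hat C)-\Gamma(\hat C)\le\rho|b|^2/2$. With Eq.(\ref{site}) we
conclude that
\begin{equation}\label{gapped}
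\fl \Gamma(\hat C)=F(\hat C)+\OO(N/z^2),\qquad
\ln Z(\hat C)=F(\hat C)+\OO(N/z^2).
\end{equation}

\section{Small Eigenvalues and the $1/z$ Expansion}
\label{sect:soft}

The matrix $C$ can be singular, as it is for $p=2$ on a bipartite lattice. To
return from $\hat C$ to $C$, put
\begin{equation}\label{delta}
\Delta=\hat C-C\succeq0,\qquad
\delta=\Big(\frac1N\sum_i\Delta_{ii}^2\Big)^{1/2},\qquad C_s=C+s\Delta.
\end{equation}
For $0<s\le1$ we have $C_s\succeq(s/2)I$. Also $C_s\one=\rho\one$, so that
Eq.(\ref{shift}) applies. The boundary of the orthant has probability zero for
the covariance $C$, and hence $Z(C_s)\to Z(C)$ as $s\to0$. Comparing
eigenvalues in Eq.(\ref{F}) gives
$|F(\hat C)-F(C)|\le\trace\Delta/v\le N\delta/v$.

The lower bound on $Z(C)$ is immediate. Along $S=C_s$ we have
$\d Q/\d s=C_s^{-1}\Delta C_s^{-1}\succeq0$ and $M\preceq S$. By
Eq.(\ref{dGamma}), $\ln Z(C_s)\ge\Gamma(C_s)\ge\Gamma(\hat C)$.

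For the upper bound let $\lambda$ be centered Gaussian with covariance $C_s$,
and let $G_s(u)$ be the probability that $\lambda+u\ge0$. It obeys the heat
equation $\partial_sG_s=\frac12\sum_{ij}\Delta_{ij}\partial_i\partial_jG_s$, a
device that goes back to Plackett \cite{Plackett}. For fixed $s$ write
$\lambda=\sigma(w+g)$, where $\sigma^2=s/2$, the Gaussian vectors $w$ and $g$
are independent, and $g$ is standard. Then $G_s(u)$ is the mean of
$\prod_i\Phi(w_i+u_i/\sigma)$. Let $\EE{\cdots}_*$ be the normalized average
over $w$ with the extra weight $\prod_i\Phi(w_i)$, and put $q_i=q(w_i)$. At
$u=0$ the heat equation becomes
\begin{equation}\label{heat}
\fl \frac{\d}{\d s}\ln P(C_s)=\frac1s\Big\langle\sum_{ij}\Delta_{ij}q_iq_j
+\sum_i\Delta_{ii}q'(w_i)\Big\rangle_*
\ge-\frac{K\delta}{s}\Big(N\sum_i\EE{q_i}_*\Big)^{1/2}.
\end{equation}
Here we dropped the non-negative double sum and used Cauchy--Schwarz together
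with $|q'|\le K\sqrt q$, for an absolute constant $K$. This last bound holds on
the negative axis because $|q'|<1$ and $q\ge q(0)$ there. It holds on the
positive axis because $\sqrt q\,(q+w)$ is bounded there.

Differentiating the Gaussian density instead, we find
\[
\sum_i\EE{q_i}_*=\sigma\,\one^\T\nabla\ln G_s(0)
=\sigma\,\mathbb{E}\left[\one^\T C_s^{-1}\lambda\mid\lambda\ge0\right]
\le\sigma N.
\]
The inequality is again Cauchy--Schwarz. Indeed $\one^\T C_s^{-1}\one\le N$,
while $\lambda^\T C_s^{-1}\lambda$ has mean $N$ and is independent of the
direction of $\lambda$, hence of the event $\lambda\ge0$. The right-hand side
of Eq.(\ref{heat}) is thus at least $-KN\delta s^{-3/4}$, which is integrable.
Altogether,
\begin{equation}\label{sandwich}
\Gamma(\hat C)\le\ln Z(C)\le\ln Z(\hat C)+4KN\delta.
\end{equation}
By Eq.(\ref{gapped}), $\ln Z(C)=F(C)+\OO(N/z^2+N\delta)$.

Now let $W=A/z$ for a sparse $z$-regular graph. Then $\trace W=0$ and
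$\trace W^2=N/z$. Counting closed walks shows that $(W^3)_{ii}$ and
$(W^4)_{ii}$ are $\OO(z^{-2})$, except at $\OO(N/z^4)$ sites, where they lie in
$[0,1]$. Comparing eigenvalues gives $\Delta\preceq8(C-I)^4=8c^4W^4$, so that
$\delta=\OO(z^{-2})$. Since $I+\kappa W\succeq vI$, Taylor's formula yields
\[
\fl F(C)=\frac{\kappa^2}{4}\trace W^2-\frac{\kappa^3}{6}\trace W^3
+\OO(\trace W^4)=\frac{N\kappa^2}{4z}+\OO(N/z^2).
\]
Together with Eqns.(\ref{orth}) and (\ref{shift}), this proves the following
result.

\begin{theorem}\label{thm}
Let $C=I+cW$ satisfy (\ref{hyp}), and define $\alpha_0$, $\kappa$ and $\delta$
by (\ref{a0}), (\ref{kappa}) and (\ref{delta}). As $z\to\infty$, uniformly in
$N$, in $W$, and for $c$ in compact subsets of $(0,\infty)$,
\begin{equation}\label{general}
\frac1N\ln\left[2^NP(C)\right]
=\alpha_0-\frac1{2N}\ln\det(I+\kappa W)+\OO(z^{-2}+\delta).
\end{equation}
If $W=A/z$ for a sparse $z$-regular graph, then
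\begin{equation}\label{sparse}
\frac1N\ln\left[2^NP(C)\right]
=\alpha_0+\frac{(1+c)^2t^4}{c^2z}+\OO(z^{-2}).
\end{equation}
In particular, for each $p\ge2$, all homogeneous sparse patterns satisfy
Eq.(\ref{final}) with the coefficient (\ref{a1}).
\end{theorem}

Being uniform in $N$, these estimates hold for the upper and lower limits as
$N\to\infty$, and for the limit whenever it exists.

\section{Interaction Patterns}
\label{sect:patterns}

We first account for Eq.(\ref{printed}). In \cite{OFS} the diagonal and the
off-diagonal parts of the covariance, Eqns.(8) and (9) there, carry the same
factor
\[
\pi_z=\frac{z(z-1)\cdots(z-p+2)}{z^{p-1}}
=1-\frac{(p-1)(p-2)}{2z}+\OO(z^{-2}).
\]
A common factor does not change $P$. In passing to their Eq.(10), however, the
authors keep it on the diagonal and replace it by $1$ elsewhere. This alters
each of the $Nz$ non-zero off-diagonal entries by $\OO(z^{-2})$, and so it
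matters at order $1/z$.

With the one-site factor left unexpanded, the truncated integral represents
$2^NP(\pi_zI+(p-1)A/z)$, provided this matrix is positive semidefinite. On a
sparse graph it is then given by Eq.(\ref{sparse}) with
\[
c=\frac{p-1}{\pi_z}=p-1+\frac{(p-1)^2(p-2)}{2z}+\OO(z^{-2}).
\]
The expression for $\alpha_0$ in Eq.(\ref{a0}) is stationary in $t$, so that
$\d\alpha_0/\d c=t^2/c^2$. The change in $c$ therefore adds
$(p-2)t^2/(2z)+\OO(z^{-2})$. This proves the expansion with exactly the
coefficient (\ref{printed}) for the truncated integral.

Next, divide the sites into groups of $z+1$ and take as couplings all
$p$-element subsets of each group. This pattern is homogeneous but not sparse.
For $p\ge3$ it is the only one in which a site is coupled to {\em every} choice
of $p-1$ of its $z$ neighbors, because any two of those neighbors must then be
adjacent. On each group $W$ has the eigenvalue $1$ once and $-1/z$ with
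multiplicity $z$. Hence $\delta=0$ for $z\ge2c$, and Eq.(\ref{general}) gives
\begin{equation}\label{clique}
\frac1N\ln\EE{\NN}=\alpha_0+\frac{\kappa-\ln(1+\kappa)}{2z}+\OO(z^{-2}).
\end{equation}
The coefficient is strictly smaller than $\alpha_1=\kappa^2/4$. So no single
coefficient serves for all homogeneous patterns, even when $p=2$.
Table~\ref{tab:alpha} compares the three values.

\begin{table}
\begin{center}
\caption{The rate $\alpha_0$ and the coefficient of $1/z$ in three settings.}
\label{tab:alpha}
\medskip
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$p$ & 2 & 3 & 4 & 5 & 6 & 10\\
\hline
$\alpha_0$ & 0.199 & 0.296 & 0.355 & 0.397 & 0.427 & 0.500\\
\hline
sparse patterns, Eq.(\ref{a1})
 & 0.066 & 0.193 & 0.341 & 0.496 & 0.652 & 1.256\\
complete groups, Eq.(\ref{clique})
 & 0.049 & 0.124 & 0.197 & 0.265 & 0.327 & 0.533\\
truncated integral, Eq.(\ref{printed})
 & 0.066 & 0.339 & 0.779 & 1.341 & 1.999 & 5.289\\
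\hline
\end{tabular}
\end{center}
\end{table}

The average in \cite{OFS} is also described as one over patterns. In that case
sparseness need not be assumed. Fix $z=(p-1)D$ and average $\EE{\NN}$ uniformly
over all patterns in which every site lies in $D$ couplings and has $z$
neighbors. These are homogeneous, since two couplings share at most one site.
To generate them, give each site $D$ points and split the $ND$ points at random
into blocks of size $p$. As $N\to\infty$ with $p$ dividing $ND$, the outcome is
such a pattern with probability bounded away from zero, and it is then
uniformly distributed \cite{Bollobas,CFMR}.

A triangle or quadrangle that is not inside one coupling lies in a cycle of
three or four couplings. The pattern is thus sparse unless such cycles cover
more than $N/z^4$ sites. In that event, since degrees are bounded, there are
$k=\lfloor\varepsilon N\rfloor$ disjoint cycles, for a small
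$\varepsilon=\varepsilon(p,z)>0$. A cycle of $\ell$ couplings is witnessed by
$\ell$ pairs of points, which can be chosen in at most $(ND^2)^\ell$ ways.
Revealing the blocks one at a time, each pair falls into a new common block
with conditional probability $\OO(1/N)$. The event therefore has probability at
most $R^k/k!$, with $R=R(p,z)$. This decays faster than any exponential in $N$,
whereas $1\le\NN\le2^N$. Hence Eqns.(\ref{final}) and (\ref{a1}) hold for the
average over patterns as $N\to\infty$.

The size of the remainder can be checked against the series estimates of
Waclaw and Burda \cite{WB} for the growth rate $\alpha$ at $p=2$. Their values
give $z^2(\alpha-\alpha_0-\alpha_1/z)\approx0.034$, $0.032$ and $0.031$ on
random regular graphs with $z=3$, $4$ and $6$. They give about $0.039$ on both
the square and the cubic lattice.

\section{Conclusion}
\label{sect:disc}

The two coefficients of the $1/z$ expansion come from the first two moments of
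a truncated Gaussian variable. Setting its mean to zero gives $\alpha_0$, and
its variance gives $\alpha_1$. The remainder is controlled by Taylor's formula
and the Brascamp--Lieb inequality, with one use of the heat equation when the
covariance has small eigenvalues.

For homogeneous sparse patterns this confirms, to order $1/z$, the suggestion
of \cite{OFS} that the growth rate of the mean number of metastable states
depends only on $p$ and $z$ and exceeds its infinite-range value. For $p\ge3$
the excess is smaller than reported there. When short cycles are abundant the
geometry can enter at the same order, as Eq.(\ref{clique}) shows.

\section*{References}

\begin{thebibliography}{99}
\bibitem{TE} Tanaka F and Edwards S F 1980 {\it J. Phys. F: Met. Phys.}
{\bf 10} 2769
\bibitem{BM80} Bray A J and Moore M A 1980 {\it J. Phys. C: Solid State Phys.}
{\bf 13} L469
\bibitem{GM} Gross D J and M\'ezard M 1984 {\it Nucl. Phys.} B {\bf 240} 431
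\bibitem{ADLO} Addario-Berry L, Devroye L, Lugosi G and Oliveira R I 2017
Local optima of the Sherrington--Kirkpatrick Hamiltonian, arXiv:1712.07775
\bibitem{MW} McKenna B and Wu Q 2026 A simple approach to the complexity of
mean field Ising spin glasses, arXiv:2611.08374
\bibitem{BM81} Bray A J and Moore M A 1981 {\it J. Phys. C: Solid State Phys.}
{\bf 14} 1313
\bibitem{WB} Waclaw B and Burda Z 2008 Counting metastable states of Ising spin
glasses on arbitrary graphs, arXiv:0801.1224
\bibitem{OFS} de Oliveira V M, Fontanari J F and Stadler P F 1999 Metastable
states in high order short-range spin glasses, arXiv:cond-mat/9908439
\bibitem{CHL} Cunningham J P, Hennig P and Lacoste-Julien S 2011 Gaussian
probabilities and expectation propagation, arXiv:1111.6832
\bibitem{OPW} Opper M, Paquet U and Winther O 2013 Perturbative corrections for
approximate inference in Gaussian latent variable models, arXiv:1301.2724
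\bibitem{Plefka} Plefka T 1982 {\it J. Phys. A: Math. Gen.} {\bf 15} 1971
\bibitem{GY} Georges A and Yedidia J S 1991 {\it J. Phys. A: Math. Gen.}
{\bf 24} 2173
\bibitem{BL} Brascamp H J and Lieb E H 1976 {\it J. Funct. Anal.} {\bf 22} 366
\bibitem{LMY} Lacker D, Mukherjee S and Yeung L C 2022 Mean field
approximations via log-concavity, arXiv:2206.01260
\bibitem{DGR} Delgadino M G, Gvalani R and Rosenzweig M 2026 Sharp mean-field
estimates for diffusive log/Riesz gases in the Hilbert--Schmidt regime,
arXiv:2609.02743
\bibitem{Plackett} Plackett R L 1954 {\it Biometrika} {\bf 41} 351
\bibitem{Bollobas} Bollob\'as B 1980 {\it European J. Combin.} {\bf 1} 311
\bibitem{CFMR} Cooper C, Frieze A, Molloy M and Reed B 1996
{\it Combin. Probab. Comput.} {\bf 5} 1
\end{thebibliography}

\end{document}
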